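# Weak Acyclicity and Fast Convergence in Generic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A game is weakly acyclic if equilibrium can be reached from every initial state by unilateral improvements. This is the standard hypothesis for the convergence of better-reply learning. We show that, once mixed strategies are allowed, it holds in almost every finite game with at least three strategies per player, whatever the number of players. Players who adopt a randomly sampled strategy only when it gains more than a small $\eta$ come to rest at an $\eta$-equilibrium with probability one. In large populations subject to environmental interference, the expected total time spent away from Nash equilibrium is bounded independently of population size. Generic concave games with multidimensional strategies are also weakly acyclic. With two strategies per player the conclusion fails on an open set of games.

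## 1 Overview

The simplest account of how equilibrium arises is that players replace their strategies by better ones until nobody can. In which games is this account correct? And when each player stands for a large population, can the time required be bounded independently of its size?

Both questions lead to *weak acyclicity* (Young [22, 1993]). Arieli and Young ([3, 2011], [4, 2016]) showed that in weakly acyclic population games, better-reply learning with aggregate shocks to information converges in bounded time. This leaves open how many games satisfy the hypothesis.

The known examples include potential games, supermodular games, generic two-player quasi-concave games with scalar strategies, and certain aggregative games (Friedman and Mezzetti [9, 2001]; Dindoš and Mezzetti [6, 2006]). Large random games tend to be weakly acyclic if they have a pure equilibrium (Amiet, Collevecchio and Hamza [2, 2021]; Johnston, Savery, Scott and Tarbush [14, 2023], [15, 2026]). In general games, however, familiar dynamics cycle (Shapley [20, 1964]; Hart and Mas-Colell [12, 2003]).

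The rules that succeed in generic games let dissatisfied players try strategies that may be worse (Foster and Young [8, 2006]; Hart and Mas-Colell [13, 2006]; Germano and Lugosi [10, 2007]; Block, Fudenberg and Levine [5, 2019]). The result closest to ours is due to Yongacoglu, Arslan, Pavel and Yüksel [21, 2024]. They construct a path to equilibrium in every finite game along which only dissatisfied players move, and they stress the role of payoff-lowering moves in the construction.

We show that such moves are generically unnecessary. Fix any number of players, each with at least three pure strategies. For almost all payoffs and all small $\eta>0$:

(i) From every mixed profile, a bounded number of unilateral moves, each gaining more than $\eta$, leads to an $\eta$-equilibrium.

(ii) Random better replies stop at such an equilibrium in expected time $O(\eta^{-d})$, where $d$ is the dimension of the space of profiles. The exponent cannot be lowered in general.

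(iii) The population process of [3], with a finite menu of lotteries and a switching cost $\eta$, exhibits fast convergence.

No pure equilibrium need exist, and no equilibrium need be stable under any standard dynamic. We also prove that generic smooth concave games with multidimensional strategies have finite improvement paths to an exact equilibrium.

The reason is geometric. A dissatisfied player with three strategies can move in either direction along a line of constant payoff, up to an arbitrarily small correction that makes the move an improvement. His move tilts the corresponding lines of the other players. By alternating such moves, two dissatisfied players can approach any pair of strategies.

This is a noncooperative counterpart of the instability theorems for voting of McKelvey [17, 1976] and Schofield [19, 1978], the second of which also uses Lie brackets. Du [7, 2026] uses motion along indifference directions to stabilize equilibria of symmetric two-player games locally, with a dynamic designed for the given game. Our results are global, and the learning rule is not tailored to the payoffs.

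## 2 Better Replies in Mixed Strategies

Let $G$ be a finite normal form game with players $1,\dots,m$, where $m\ge2$. Player $p$ has $n^p$ pure strategies $e_i$ and a simplex $X^p$ of mixed strategies. Let $X=\prod_pX^p$ and $d=\sum_p(n^p-1)$. The distance between profiles is the largest $\ell_1$ distance between their components.

Write $U^p$ for the expected payoff of $p$, and $F^p_i(x)=U^p(e_i,x^{-p})$. His *regret* is $\max_iF_i^p(x)-U^p(x)$, and he is *dissatisfied* if it is positive. Let $E$ be the set of Nash equilibria and $E^\epsilon$ its open $\epsilon$-neighbourhood.

**Definition 1.** A move by $p$ from $x$ to $(\sigma,x^{-p})$ has *gain* $U^p(\sigma,x^{-p})-U^p(x)$. It is a *better reply* if the gain is positive. A *better-reply path* is a finite sequence of better replies, and it is an *$\eta$-path* if every gain exceeds $\eta$. An *$\eta$-equilibrium* is a profile at which no regret exceeds $\eta$.

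**Definition 2.** $G$ is *weakly acyclic in mixed strategies* if, for all sufficiently small $\eta>0$, there is an $\eta$-path from every profile to an $\eta$-equilibrium.

Call a profile *balanced* if each player is indifferent among the pure strategies in his support. Given players $p\ne q$ and a profile $z$ of the others, restrict $U^p(\cdot,\cdot,z)$ and $U^q(\cdot,\cdot,z)$ to pairs of vectors with coordinate sums zero. Say that $p$ and $q$ *interact* at $z$ if these two bilinear forms are linearly independent and each has rank at least two.

**Definition 3.** $G$ is *generic* if $n^p\ge3$ for all $p$ and the following conditions hold.

(G1) No player is indifferent between two pure strategies against a pure profile. At every Nash equilibrium, unused strategies are strictly inferior, and the equations expressing indifference on the supports have a nonsingular Jacobian when the supports are held fixed.

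(G2) If $x$ is balanced, $k\ne l$ lie in the support of $x^p$, and $e_i\ne e_j$ are pure strategies of a player $q\ne p$, then
$$(F^p_k-F^p_l)(e_i,x^{-q})\ne(F^p_k-F^p_l)(e_j,x^{-q}).$$

(G3) Any two players interact at every pure profile of the others.

By (G1), $E$ is finite, and at an equilibrium that is not pure at least two players mix. We write $\delta>0$ and $\Delta$ for the smallest and largest payoff gaps between two pure strategies of a player against a pure profile.

**Proposition 1.** If all $n^p\ge3$, the games that are not generic lie in a closed set of measure zero.

*Proof.* (G1) holds almost everywhere by the regularity theorem of Harsanyi [11, 1973]. (G3) fails only on a proper algebraic set, because the forms act on spaces of dimension at least two.

For (G2), fix the supports and the indices. Then $x$ ranges over a set of dimension $s=\sum_t(|\mathrm{supp}\,x^t|-1)$. For fixed $x$, balance and the failure of (G2) impose $s+1$ linear equations on the payoffs.

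These equations are independent. Take as coordinates the arrays of payoff differences between each strategy and a reference strategy in the player's support, using $l$ for player $p$. Each equation involves a single array. Only the array for $(p,k)$ occurs twice, and its two equations are independent because $e_i-e_j$ is not proportional to $x^q$.

Projecting out $x$ therefore leaves a set of positive codimension. Finally, all three conditions are semialgebraic, and a semialgebraic null set has null closure. $\square$

## 3 Where Better Replies Can Lead

Call a closed set $C\subseteq X$ *invariant* if no better reply leads out of it. Let $O(x)$ be the closure of the set of profiles reachable from $x$ by better-reply paths. Two observations will be used repeatedly.

**(R)** For any better-reply path there is $\nu>0$ with the following property. If the same players move in the same order, and each profile is within $\nu$ of the corresponding profile on the path, then all gains exceed $\nu$. This follows from continuity, and it implies that $O(x)$ is invariant.

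**(L)** Suppose $C$ is invariant, $p$ is dissatisfied at $x\in C$, and $U^p(\sigma,x^{-p})=U^p(x)$. Then $(\sigma,x^{-p})\in C$. Indeed, mixing $\sigma$ with an arbitrarily small amount of a best reply gives a better reply.

We also need the Chow–Rashevskii theorem (Agrachev and Sachkov [1, 2004], Chapter 5): *if a family of smooth vector fields and their iterated Lie brackets span $\mathbb R^k$ at each point of a connected open set, then any two points of that set are joined within it by finitely many integral arcs of the fields, traversed forward or backward.*

**Proposition 2.** Suppose $p$ and $q$ interact at $z$. An invariant set $C$ that contains a nonempty relatively open subset of $X^p\times X^q\times\{z\}$ contains all of it.

*Proof.* Let $A,B$ be the two bilinear forms. Since $C$ is closed, it suffices to show that it contains a given completely mixed pair $(\sigma,\tau)$.

For vectors $\xi_1,\xi_2,\zeta_1,\zeta_2$ with coordinate sums zero, define the $2\times2$ matrices $A'=(A(\xi_i,\zeta_j))$ and $B'=(B(\xi_i,\zeta_j))$. By hypothesis,
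$$\det A',\qquad \det B',\qquad A'_{11}B'_{22}-A'_{22}B'_{11}$$
are nonzero polynomials in these vectors. Choose the vectors so that none of the three vanishes and $(\sigma+\xi_1,\tau+\zeta_1)$ is a completely mixed point of the given open set.

Let $\Omega\subset\mathbb R^2\times\mathbb R^2$ be the open convex set of $(v,w)$ for which
$$(\sigma+v_1\xi_1+v_2\xi_2,\ \tau+w_1\zeta_1+w_2\zeta_2)$$
is completely mixed. In these coordinates $C$ contains a nonempty open subset of $\Omega$. We show that it contains $\Omega$.

After a translation of coordinates, $\nabla_vU^p=A'w$ and $\nabla_wU^q=B'^{\top}v$. Let $J$ be rotation by a right angle, and set
$$V_1=(JA'w,\,0),\qquad V_2=(0,\,JB'^{\top}v).$$
Each field moves one player and keeps his payoff constant. Where the field is nonzero, that player is dissatisfied, because he is completely mixed and not indifferent. By (L), motion within $\Omega$ along $\pm V_1$ and $\pm V_2$ never leaves $C$.

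Now use $JA'w$ as the new coordinate $w$. The fields become $V_1=(w,0)$ and $V_2=(0,Mv)$, where
$$M=JA'JB'^{\top}=-\det(A')\,(A'^{\top})^{-1}B'^{\top}.$$
This matrix is invertible, and it is not scalar because $A'$ and $B'$ are not proportional. Put $V_3=[V_1,V_2]$. Up to nonzero constant factors,
$$V_3=(Mv,-Mw),\quad [V_3,V_1]=(Mw,0),\quad [V_3,V_2]=(0,M^2v),$$
$$[V_1,[V_3,V_2]]=(M^2v,-M^2w).$$
By the Cayley–Hamilton theorem, $\mathcal A=\mathrm{span}\{I,M\}$ equals $\mathrm{span}\{M,M^2\}$. The Lie algebra generated by $V_1,V_2$ therefore contains
$$(Rw,0),\qquad(0,Rv),\qquad(Rv,-Rw)\qquad\text{for all }R\in\mathcal A.\tag{1}$$

If $\mathcal Av=\mathbb R^2$ or $\mathcal Aw=\mathbb R^2$, these vectors span $\mathbb R^4$. If $v$ and $w$ are eigenvectors of $M$ with different eigenvalues, the vectors include $(w,0),(0,v),(v,0),(0,w)$ and again span.

Thus they span outside the set $\Sigma$ consisting of the origin and the planes $\ell\times\ell$, where $\ell$ is a real eigenline of $M$. There are at most two such planes, so $\Omega\setminus\Sigma$ is connected and dense in $\Omega$. It meets $C$, so by the Chow–Rashevskii theorem it lies in $C$. Hence $\Omega\subseteq C$. $\square$

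**Definition 4.** A *face* is a set $Y=X^Q\times\{a\}$, where $X^Q=\prod_{p\in Q}X^p$ and $a$ is a pure profile of the players outside $Q$. Players in $Q$ are *active* and the others *passive*. A face is *terminal* if it is invariant and contains no smaller invariant face.

Invariant faces are instances of the sets closed under better replies of Ritzberger and Weibull [18, 1995]. On such a face the passive players always play best replies. Applying Nash's theorem to the active players shows that the face contains an equilibrium of $G$. In a generic game, a terminal face is either a strict pure equilibrium, or else has at least two active players and contains no pure equilibrium.

**Lemma 1.** Let $G$ be generic, and let $Y$ be a face with at least two active players. An invariant set containing a nonempty relatively open subset of $Y$ contains $Y$.

*Proof.* The set contains a product $\prod_{t\in Q}W^t\times\{a\}$ of nonempty relatively open sets. Fix distinct $p,q\in Q$. They interact wherever a certain polynomial in the other active strategies is nonzero, and by (G3) this holds on a dense set. By Proposition 2 and closedness, we may replace $W^p,W^q$ by $X^p,X^q$. Repeat for the other pairs. $\square$

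A *transfer* replaces $x^p$ by $x^p+\lambda x^p_i(e_j-e_i)$, where $0<\lambda\le1$, $x^p_i>0$ and $F^p_j(x)>F^p_i(x)$. Every transfer is a better reply. The next lemma, like all later ones, is proved in the Appendix.

**Lemma 2.** In a generic game, finitely many transfers lead from any $x\notin E$ to a pure profile.

**Proposition 3.** Let $G$ be generic and $x\notin E$. Then $O(x)$ contains a terminal face. If $x$ lies in a terminal face $Y$, then $O(x)=Y$.

*Proof.* Move to a pure profile by Lemma 2. If it is not an equilibrium, let a dissatisfied player $p$ move to his best reply. If either profile is an equilibrium, it is a terminal face in $O(x)$.

Otherwise some $q\ne p$ now has a better reply. Varying the destinations of these two moves shows that $O(x)$ contains a relatively open subset of a face with active set $\{p,q\}$. By Lemma 1 it contains that face.

Following a device of [21], choose a face $Y'\subseteq O(x)$ with as many active players as possible. Suppose a passive player had a better reply at a point of $Y'$. By (R), $O(x)$ would contain a relatively open subset of the face in which he too is active. Lemma 1 would then contradict maximality. So $Y'$ is invariant and contains a terminal face.

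Finally, if $x$ lies in a terminal face $Y$, then $O(x)\subseteq Y$, and the terminal face just found must be $Y$. $\square$

In particular, if no proper face is invariant, better replies lead from any non-equilibrium profile to any neighbourhood of any profile.

## 4 Concave Games

In this section, each $X^p\subset\mathbb R^{d_p}$ is compact and convex with nonempty interior, $d_p\ge2$, and $d=\sum_pd_p$. Each $U^p$ is $C^\infty$ on a neighbourhood of $X$, with negative definite Hessian in $x^p$. Observations (R) and (L) remain valid. Let $\mathcal P$ be the space of $m$-tuples of polynomials on $\mathbb R^d$ of degree at most $d+3$.

**Proposition 4.** For almost every sufficiently small $\varphi\in\mathcal P$, the game $U+\varphi$ has a better-reply path from every profile to an exact Nash equilibrium.

The proof uses the following lemma, in the spirit of Lobry [16, 1972]. We write $U$ for the perturbed payoffs.

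**Lemma 3.** For almost every $\varphi$, the following holds for all $p\ne q$ and all $x\in X$ at which $\nabla_{x^p}U^p$ and $\nabla_{x^q}U^q$ are nonzero. The fields
$$(\partial_jU^t)\,\partial_i-(\partial_iU^t)\,\partial_j,\qquad t\in\{p,q\},\quad i,j\text{ coordinates of player }t,\tag{2}$$
and their iterated brackets span $\mathbb R^{d_p}\times\mathbb R^{d_q}$ at $x$.

*Proof of Proposition 4.* Take $\varphi$ as in Lemma 3, small enough to preserve negative definiteness. Fix $p\ne q$ and any profile $z$ of the others.

In the interior of $X^p\times X^q$, each of the two gradients vanishes only on a closed submanifold of codimension at least two. The set where neither vanishes is therefore connected and dense. Each field (2) keeps the mover's payoff constant. By (L) and the Chow–Rashevskii theorem, the conclusion of Proposition 2 holds for every $z$. Consequently Lemma 1 holds with arbitrary strategies for the passive players.

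From $x\notin E$, let a dissatisfied player move to his best reply. If this gives an equilibrium we are done. Otherwise the maximality argument of Proposition 3 gives an invariant set $Y=X^Q\times\{x^{-Q}\}\subseteq O(x)$. Since $x\in Y$, the profiles reachable from $x$ form a dense subset of $Y$. By Kakutani's theorem and invariance, $Y$ contains an equilibrium $x_*$.

Write $Q=\{1,\dots,k\}$. For any $w^p\ne x_*^p$, moving from $w^p$ to $x_*^p$ is a better reply when the others are close enough to $x_*$. Choose $w^1,\dots,w^k$ successively, each different from its equilibrium value but close enough for the preceding choices. Moving players $1,\dots,k$ in turn from $w$ to $x_*$ is then a better-reply path. The same holds from every point of $Y$ near $w$, and one such point is reachable from $x$. $\square$

## 5 Games That Trap Better Replies

We return to finite games. The next example shows that neither the third strategy nor the use of mixed strategies can be dropped.

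**Example 1.** Four players each choose $+1$ or $-1$. Denote their mean choices by $s_1,s_2,t_1,t_2\in[-1,1]$, and let
$$U^1=s_1\big[s_2(1-t_1t_2)+t_1/8\big],\qquad U^2=s_2\big[s_1(1-t_1t_2)+t_1/8\big],$$
$$U^3=t_1\big[t_2(1-s_1s_2)-s_1/8\big],\qquad U^4=t_2\big[t_1(1-s_1s_2)-s_1/8\big].$$
Say that the pair $s$ or $t$ *agrees* if both its entries are at least $1/2$, or both are at most $-1/2$. Let $C$ be the set where at least one pair agrees.

**Proposition 5.** In every game near Example 1, $C$ is invariant and contains no $\eta$-equilibrium for small $\eta$.

*Proof.* The example is symmetric under $(s,t)\mapsto(t,-s)$. A move by player 1 or 2 could leave $C$ only if $s$ agrees and $t$ does not. In that case $t_1t_2<1/2$, so the mover's bracket has the sign of his current choice and absolute value at least $1/8$. His better replies therefore preserve agreement, and this remains true in nearby games. Symmetry covers players 3 and 4.

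Suppose the example has an equilibrium in $C$. By symmetry we may take $s_1,s_2\ge1/2$.

If $t_1,t_2\le-1/2$, the last two brackets are negative, so $t=(-1,-1)$. The first two brackets then equal $-1/8$, forcing $s=(-1,-1)$, a contradiction.

In every other case the first two brackets are positive, so $s=(1,1)$. This forces $t=(-1,-1)$, again a contradiction. By compactness, the largest regret is bounded away from zero on $C$, uniformly in nearby games. $\square$

Now give each player a third strategy that is always worse than the other two. Consider populations of agents who use pure strategies and switch only to better ones. If they start in $C$, nobody adopts the third strategy and the population averages stay in $C$. Thus, on an open set of $3\times3\times3\times3$ games, no form of interference brings such populations near equilibrium. Almost all of these games are generic, so the theorems below apply to them.

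## 6 Fast Convergence

Let $\mu^p$ be a probability measure on $X^p$ that gives positive mass to each pure strategy and dominates a positive multiple of Lebesgue measure. In the *random better-reply process*, one player $p$ is drawn uniformly in each period. He samples a strategy from $\mu^p$ and adopts it if its gain exceeds $\eta$. This is the sampling rule of Friedman and Mezzetti [9, 2001] with a switching cost.

**Theorem 1.** Every generic game is weakly acyclic in mixed strategies. More precisely, there is $K$ such that, for all sufficiently small $\eta>0$ and every initial profile:

(i) some $\eta$-path of at most $K$ moves ends at an $\eta$-equilibrium;

(ii) the random better-reply process stops at an $\eta$-equilibrium almost surely, after at most $K\eta^{-d}$ periods in expectation.

Next replace each player by a population of $N$ agents. Each agent in population $p$ holds an item from a finite menu $L^p\subset X^p$. The menu consists of the lotteries whose probabilities are multiples of $1/\lceil\eta^{-2}\rceil$ and whose positive probabilities are at least $\sqrt\eta$. Let $X^N(t)\in X$ be the profile of population averages.

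When $X^N(t)=x$, an agent in population $p$ switches from $\sigma$ to $\tau$ at rate
$$\alpha^p_{\sigma\tau}(t)\,\rho\big(U^p(\tau,x^{-p})-U^p(\sigma,x^{-p})-\eta\big).\tag{3}$$
Here $\rho$ is any continuous function that vanishes on $(-\infty,0]$ and is positive elsewhere, such as Smith's $\rho(s)=[s]_+$.

The factors $\alpha^p_{\sigma\tau}$ represent environmental interference, as in [3]. They are independent, exogenous, irreducible continuous-time Markov chains on a finite subset of $[0,1]$ containing $0$ and $1$. Their laws do not depend on $N$. A random walk on a grid is an example.

**Theorem 2.** Let $G$ be generic and $\epsilon>0$. For every sufficiently small $\eta>0$ there is $T<\infty$ such that, for all $N\ge1$ and all initial conditions,
$$\mathbb E\int_0^\infty\mathbf 1\{X^N(t)\notin E^\epsilon\}\,dt\le T.$$

**Remark 1.** In any window longer than $T/\epsilon^2$, Markov's inequality shows that, with probability above $1-\epsilon$, the process spends more than a fraction $1-\epsilon$ of the time in $E^\epsilon$. This is fast convergence with precision $\epsilon$ in the sense of [3].

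**Remark 2.** The exponent in Theorem 1 is attained. Take a generic $n\times n$ game whose only equilibrium is completely mixed, such as a perturbation of Shapley's game. Let each $\mu^p$ have bounded density apart from its atoms at the pure strategies.

A player near his equilibrium strategy has regret at least a constant times his opponent's distance from equilibrium. Call a player *close* if he is within $C\eta$ of his equilibrium strategy. For suitable $C$, both players are close at every $\eta$-equilibrium, and a lone close player has regret above $\eta$. In each period he therefore leaves for a pure strategy with probability bounded below. A sampled strategy is close with probability $O(\eta^{n-1})$. From a pure profile, the probability of stopping by period $t$ is thus $O(t\eta^{2(n-1)})=O(t\eta^d)$.

**Remark 3.** The constants and the admissible range of $\eta$ depend on the game, and $T$ also depends on $\eta$ and the process. We claim no bound that is uniform over games.

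## 7 Informal Sketch of the Proof

Proposition 3 brings play near an equilibrium. The remaining task is to make it stop there. Near a completely mixed equilibrium all gains are small, yet the last move must gain more than $\eta$ while leaving every regret at most $\eta$.

The third strategy helps a second time here. The last mover has a strategy with equilibrium weight at most $1/3$. We arrange for it to pay $2\eta$ less than his other strategies, and for him to start with almost all his weight on it. Moving to the equilibrium mixture then gains nearly $4\eta/3$ or more, and leaves a regret of at most about $2\eta/3$.

We must also keep the passive players from repeatedly disturbing this arrangement. For populations, we must gather dispersed agents onto one lottery. The following lemmas carry out these steps. In all of them $G$ is generic.

**Lemma 4.** Let $\nu>0$. For all small $\eta$, from every profile there is an $\eta$-path of at most $\prod_p(n^p+1)$ moves, all to pure strategies, that ends at an $\eta$-equilibrium or within $\nu$ of a pure profile.

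Given a terminal face $Y=X^Q\times\{a\}$, call a profile *settled in $Y$* if, along every $\eta$-path from it, each passive player $p$ moves at most once and always puts weight at most $3\eta/\delta$ outside $a^p$.

**Lemma 5.** For each terminal face $Y$ there are $\nu,c,K>0$ such that the following holds for all small $\eta$. From within $\nu$ of a vertex of $Y$, the random better-reply process reaches a profile settled in $Y$ within $K$ periods with probability at least $c$. If $Y$ is a point, that profile can be taken to be an $\eta$-equilibrium.

**Lemma 6.** Let $Y=X^Q\times\{a\}$ be a terminal face with $Q\ne\emptyset$, and let $x_*\in Y\cap E$. There exist an ordering of $Q$, a nonempty relatively open $W\subset X^Q$, a neighbourhood $Z$ of $a$, and $c\in(0,1)$ with the following property.

For all small $\eta$ and all $z\in Z$ there is $y(\eta,z)\in X^Q$ such that, whenever $w\in W$ and $y'\in X^Q$ is within $c\eta$ of $y(\eta,z)$:

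(a) moving the active players in order from $(w,z)$ to $(y',z)$ yields gains of at least $(1+c)\eta$;

(b) at $(y',z)$ every active player has regret at most $(1-c)\eta$.

Moreover, $y(\eta,z)$ has the same supports as $x_*^Q$ and tends to it as $(\eta,z)\to(0,a)$.

In a *block switch*, all agents of one population who hold a given item switch to one other item.

**Lemma 7.** Let $\epsilon>0$. For every small $\eta$ there are $K,\beta>0$, independent of $N$, such that the following holds. From any population state with average outside $E^\epsilon$, at most $K$ block switches, each with gain at least $\eta+\beta$, lead to a state in which each population holds a single item, all regrets are at most $\eta-\beta$, and the average lies in $E^{\epsilon/2}$.

## 8 Proof of the Main Theorems

*Proof of Theorem 1.* Below, $c$ and $K$ are positive constants independent of $\eta$. By (R), from any profile near its start, the process follows a fixed better-reply path to any fixed accuracy with probability bounded below, uniformly for small $\eta$.

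For each pure profile, use Proposition 3 to fix a better-reply path ending well inside one of the neighbourhoods in Lemma 5. For a pure equilibrium the empty path suffices. Apply Lemma 4 with $\nu$ small enough for these finitely many paths. It follows that, from any profile, the process reaches an $\eta$-equilibrium or a settled profile within $K$ periods with probability at least $c$. The expected time until this happens is at most $K/c$.

Suppose the profile is settled in a terminal face $Y$ that is not a point. All later profiles are settled too. Fix $W$ as in Lemma 6. Proposition 3 gives a better-reply path in $Y$ from each vertex of $Y$ to $W\times\{a\}$.

By Lemma 4, with probability bounded below the process soon reaches an $\eta$-equilibrium or comes near a pure profile. That pure profile is a vertex of $Y$, because the passive players remain within $O(\eta)$ of $a$. With probability bounded below, the process then reaches some $(w,z)\in W\times Z$.

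A ball of radius $s\le1$ centred in $X^p$ has $\mu^p$-measure at least a constant times $s^{n^p-1}$. Hence the moves of Lemma 6 occur next with probability at least $c\eta^d$. Afterwards, either the profile is an $\eta$-equilibrium or a passive player has regret above $\eta$. In the second case he moves to his pure best reply in the next period with probability bounded below.

Thus in every block of $K$ periods, with conditional probability at least $c\eta^d$, the process stops or a passive player moves. Passive players move at most $m$ times in all. The expected stopping time is therefore at most
$$\frac Kc+\frac{(m+1)K}{c\,\eta^d}.$$
This proves (ii). Concatenating successful blocks gives an $\eta$-path of at most $(m+2)K$ moves, which proves (i). $\square$

*Proof of Theorem 2.* Fix $\eta,K,\beta$ as in Lemma 7. Choose $\theta>0$ so that changing the items of at most $\theta N$ agents moves the average by less than $\epsilon/2$ and changes the payoff difference between any two items by at most $\beta/2$.

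Let $\Lambda$ bound an agent's total switching rate, and let $\rho_0>0$ be the minimum of $\rho$ on $[\beta/2,\Delta]$. Choose $h,H>0$ with
$$K\big(m\Lambda h+e^{-\rho_0H}\big)\le\theta/2.\tag{4}$$

Start from a state with average outside $E^\epsilon$, and take the sequence of block switches given by Lemma 7. An *attempt* assigns to each switch a short interval of length $h$, followed by a long interval of length $H$.

Consider the event that, throughout each long interval, the factor $\alpha$ for the corresponding switch equals $1$ and all other factors equal $0$. By irreducibility, this event has probability at least some $c_0>0$, independently of $N$ and the initial condition. Condition on a path of the environment in this event.

Say that an agent *strays* if he switches during a short interval, or fails to make a switch prescribed for him during a long one. Agents who have not strayed follow the prescribed sequence exactly. A short interval creates at most $mN\Lambda h$ strays in expectation.

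Suppose a long interval begins with at most $\theta N$ strays. The relevant gain is then at least $\eta+\beta/2$, and it stays constant because the other populations cannot move. This interval creates at most $Ne^{-\rho_0H}$ strays in expectation.

Count only the strays created in intervals that begin with at most $\theta N$ strays. If the total ever exceeds $\theta N$, so does this count. By (4) and Markov's inequality, with probability at least $1/2$ at most $\theta N$ agents stray during the attempt.

In that case all other agents hold the final items of Lemma 7. As long as none of them switches, their regrets are at most $\eta-\beta/2$, whatever the strays do. By (3), none of them ever switches, so the average stays in $E^\epsilon$ forever.

Begin an attempt whenever the average is outside $E^\epsilon$ and none is in progress. All time spent outside $E^\epsilon$ belongs to attempts, and each succeeds with conditional probability at least $c_0/2$. Hence $T=2K(h+H)/c_0$ suffices. $\square$

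## Appendix

*Proof of Lemma 2.* Suppose no pure profile is reachable. Let $\Phi$ denote the sum of the support sizes. Among the non-equilibrium profiles reachable by transfers, choose $y$ to minimize $\Phi$.

We may assume that some mixing player is dissatisfied at $y$. Otherwise $y$ is balanced, and a player using a pure strategy can transfer all his weight to a better one. This preserves $\Phi$ and, by (G2), makes a mixing player dissatisfied.

Let $q$ be mixing and dissatisfied. If his support contains $i,j$ with $F^q_j>F^q_i$, transfer all the weight of $i$ to $j$. If not, some $j$ outside the support beats every strategy in it. Transfer all their weights to $j$, and call the last of them $i$.

In either case the resulting profile $z$ has smaller $\Phi$, so it is an equilibrium. It is not pure, so some $p\ne q$ mixes at $z$.

Stopping the last transfer early gives the reachable profiles
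$$z(t)=\big(z^q+t(e_i-e_j),\,z^{-q}\big)$$
for small $t>0$, and $\Phi(z(t))\le\Phi(y)$. By (G2), $p$ is not indifferent on his support at $z(t)$. Since $E$ is finite, we can choose $t$ so that $z(t)^q$ occurs in no equilibrium. A complete transfer within the support of $p$ now gives a non-equilibrium profile with $\Phi<\Phi(y)$, a contradiction. $\square$

*Proof of Lemma 3.* Choose coordinates $v_2$ of $p$ and $w_2$ of $q$ such that $U^p_{v_2}$ and $U^q_{w_2}$ are nonzero at $x$, where subscripts denote derivatives. Let $v_1,w_1$ be any other coordinates of the two players. Near $x$, up to nonvanishing factors, (2) includes
$$V_1=\partial_{v_1}+f\partial_{v_2},\qquad V_2=\partial_{w_1}+g\partial_{w_2},$$
where $f=-U^p_{v_1}/U^p_{v_2}$ and $g=-U^q_{w_1}/U^q_{w_2}$. Such factors do not affect the span of the Lie algebra at a point. There are finitely many choices of players and coordinates. It therefore suffices to fix one, and to show that for almost every $\varphi$ the brackets span $\partial_{v_2},\partial_{w_2}$ wherever these fields are defined.

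Write $\mathrm{ad}_VV'=[V,V']$. By induction,
$$\mathrm{ad}_{V_2}^kV_1=(V_2^kf)\,\partial_{v_2}+b_k\,\partial_{w_2},\qquad \mathrm{ad}_{V_1}^kV_2=c_k\,\partial_{v_2}+(V_1^kg)\,\partial_{w_2},$$
where $b_1=-V_1g$ and $b_{k+1}=V_2b_k-(V_2^kf)g_{v_2}-b_kg_{w_2}$, and symmetrically for $c_k$. For $k\ge2$, up to terms involving only derivatives of $f,g$ of order below $k$,
$$b_k=-V_2^{k-1}V_1g,\qquad c_k=-V_1^{k-1}V_2f.$$

Let $D_k=(V_2^kf)(V_1^kg)-b_kc_k$. It depends on derivatives of $U$ of order at most $k+1$. For $k\ge2$, the derivative $\partial_{v_1}\partial_{w_1}^kU^p$ enters only through $V_2^kf$, with coefficient $-1/U^p_{v_2}$. Likewise $\partial_{w_1}\partial_{v_1}^kU^q$ enters only through $V_1^kg$, with coefficient $-1/U^q_{w_2}$.

So, whatever the lower derivatives, $D_k$ is a nonzero polynomial in the derivatives of order $k+1$. The equations $D_2=\dots=D_{d+2}=0$ therefore define a semialgebraic set $\mathcal Z$ of codimension at least $d+1$ in the space of Taylor coefficients up to order $d+3$.

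For each $x$, the map from $\varphi$ to the Taylor coefficients of the perturbed game at $x$ is an affine bijection, depending smoothly on $x$. The exceptional $\varphi$ thus lie in a smooth image of $X\times\mathcal Z$. This product has dimension below $\dim\mathcal P$, so its image is null. $\square$

*Proof of Lemma 4.* At most $\prod_p(n^p+1)$ profiles are reachable by $\eta$-paths whose moves are all to pure strategies. Choose one, $y$, with the fewest mixing players. These players have regret at most $\eta$, both at $y$ and after any further such move. If $y$ is not an $\eta$-equilibrium, some player $q$ can therefore gain more than $\eta$ by moving from a pure strategy $e_i$ to another, $e_j$.

Suppose the lemma fails along a sequence $\eta\to0$. Pass to a subsequence on which $q,i,j$ are constant and $y$ converges to a profile $\bar y$ that is not pure. Every player who mixes at $\bar y$ has zero regret at $\bar y=(e_i,\bar y^{-q})$ and at $(e_j,\bar y^{-q})$. So $\bar y$ is balanced and violates (G2). $\square$

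*Proof of Lemma 5.* For passive $p$ and $i\ne a^p$, let $g^p_i=F^p_{a^p}-F^p_i$. This is at least $\delta$ at the vertices of $Y$, and hence on $Y$. Put $\kappa=\delta/(2\Delta)$.

Choose a product neighbourhood $Z$ of $a$, and a neighbourhood $W_b$ of each vertex $b$ of $X^Q$, such that every $g^p_i$ is at least $\delta/2$ on $X^Q\times Z$ and varies by a factor of at most $1+\kappa$ on each $W_b\times Z$. On $X^Q\times Z$, the regret of a passive player holding $\sigma$ is $\sum_{i\ne a^p}\sigma_ig^p_i$.

From any vertex of $Y$ there is a better-reply path in $Y$ that visits every $W_b\times\{a\}$. This is trivial if $Y$ is a point. Otherwise apply Proposition 3 repeatedly, each time aiming at a non-equilibrium profile.

From a nearby start, follow this path closely. At each visit, let passive players with regret above $\eta$ move to $a^p$ until none remains. This adds at most $m$ moves in all, and only brings the passive profile closer to $a$. The whole sequence has bounded length and probability bounded below. If $Y$ is a point, it ends at an $\eta$-equilibrium.

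At the end, a passive player $p$ holds either $a^p$ or a strategy whose regret was at most $\eta$ at a point of every $W_b\times Z$. Its regret is then at most $(1+\kappa)\eta$ on each $\{b\}\times Z$. The regret is affine in each active strategy, so the same bound holds on $X^Q\times Z$. His weight outside $a^p$ is thus at most $2(1+\kappa)\eta/\delta\le3\eta/\delta$.

If he later makes a move gaining more than $\eta$, his regret falls below $\kappa\eta$. His weight outside $a^p$ then falls below $2\kappa\eta/\delta=\eta/\Delta$. His regret is now below $\eta$ throughout $X^Q\times Z$, so he cannot move again there. For small $\eta$, all these strategies keep the passive profile in $Z$. Induction along any $\eta$-path shows that the profile is settled. $\square$

*Proof of Lemma 6.* Write $Q=\{1,\dots,k\}$. We first choose $y$ and the starting strategy $w^k$ of the last mover.

*Case 1: some active player has an unused strategy at $x_*$.* Label him $k$. By (G1) and the implicit function theorem, for $z$ near $a$ there is $y=y(z)$ near $x_*^Q$, with the same supports, at which all active regrets vanish. Choose $w^k$ completely mixed and close to $x_*^k$. It is strictly worse than $x_*^k$ against $x_*^{-k}$.

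*Case 2: all active players are completely mixed.* Since $n^k\ge3$, we may label strategies so that $x_{*1}^k\le1/3$. By (G1) and the implicit function theorem, there is $y=y(\eta,z)$ near $x_*^Q$ with the following properties. Players $1,\dots,k-1$ are indifferent among all their strategies. Player $k$ is indifferent among all but strategy 1, which pays $2\eta$ less.

We may assume $y_1^k\le3/8$. Choose $w^k$ with $w^k_1>0.95$. The regret of $k$ at $(y,z)$ and his gain in moving there from $w^k$ are, respectively,
$$2\eta\,y^k_1\le0.75\,\eta,\qquad 2\eta\,(w^k_1-y^k_1)\ge1.15\,\eta.\tag{5}$$

In both cases, perturb $w^k$ so that no mixing player $p<k$ is indifferent on his support at $(w^k,x_*^{-k})$. This is possible because, by (G2), the relevant payoff differences are nonconstant affine functions of $w^k$. An active player who is pure at $x_*$ occurs only in Case 1, and his strategy remains a strict best reply.

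Hence, for every $p<k$, the strategy $x_*^p$ is not a worst reply at $(w^k,x_*^{-k})$ or at nearby profiles. By linearity, there are strictly worse replies arbitrarily close to it. Choose $w^{k-1},\dots,w^1$ in this order, with $w^p$ very close to $x_*^p$ and strictly worse than it against
$$(x_*^1,\dots,x_*^{p-1},w^{p+1},\dots,w^k,a).$$

When players $1,\dots,k$ move in turn from $w$ to $x_*$, the first $k-1$ gains are positive, and in Case 1 so is the last. These gains stay bounded away from zero for starts in a small neighbourhood $W$ of $w$, for $z$ near $a$, and for destinations near $x_*^Q$. In Case 2 the last gain and the regret of $k$ are controlled by (5). Replacing $y$ by $y'$ changes gains and regrets by $O(c\eta)$, so (a) and (b) hold for small $c$. $\square$

*Proof of Lemma 7.* Every strategy is within $O(\sqrt\eta)$ of a menu item. A strategy whose positive coordinates are at least $2\sqrt\eta$ is within $O(\eta^2)$ of one. Fix $\nu>0$ such that, within $\nu$ of any pure profile, each player's best reply to that profile beats his other pure strategies by at least $\delta/2$.

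*Step 1: approaching a pure profile.* For $x\notin E^\epsilon$, regard the transfers of Lemma 2 as linear maps with fixed $p,i,j,\lambda$. They carry a neighbourhood of $x$ to within $\nu/2$ of a pure profile, with each gap $F^p_j-F^p_i$ bounded away from zero. By compactness, finitely many such sequences serve for all $x\notin E^\epsilon$.

To imitate a transfer, switch the holders of each item $\sigma$ with $\sigma_i\ge\eta^{1/4}$ to the item nearest $\sigma+\lambda\sigma_i(e_j-e_i)$. Each gain is at least a constant times $\eta^{1/4}$, less $O(\sqrt\eta)$, and so exceeds $2\eta$. Treat the items in decreasing order of payoff, so that nobody moves twice during one transfer. The average follows the transfer up to $O(\eta^{1/4})$. For small $\eta$ it ends within $\nu$ of a pure profile.

*Step 2: gathering each population.* Let the populations, one at a time, switch entirely to their pure best reply. Every other item puts weight at least $\sqrt\eta$ on inferior strategies, so each gain is at least $\delta\sqrt\eta/2\ge2\eta$. After each population's turn, the average is again within $\nu$ of a pure profile. At the end each population holds one pure strategy, and it can now move like a single player.

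*Step 3: stopping.* By Proposition 3, fix for each pure profile a better-reply path to a small neighbourhood of a pure equilibrium, or to a set $W\times Z$ from Lemma 6 with $Z$ small. By (R), rounding its moves to the menu keeps all gains above $2\eta$ and the endpoint in the target set.

Switch each passive population that is not already at $a^p$ to $a^p$. As in Step 2, each gain is at least $2\eta$. If there are active populations, finish with Lemma 6, taking $z=a$ and a menu profile $y'$ within $O(\eta^2)$ of $y(\eta,a)$.

For small $\eta$ the final profile lies in $E^{\epsilon/2}$, and passive regrets are zero. The lemma follows with $\beta=c\eta$, where $c\in(0,1)$ is small enough for every terminal face. $\square$
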